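# FINITE SAMPLES, HELLINGER NEIGHBORHOODS, AND MOMENT RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a finite sample theory of robust estimation under moment restrictions, for iid data and Hellinger neighborhoods of arbitrary radius. The main result covers every model defined by finitely many moment restrictions and every loss with compact convex sublevel sets. At a fixed, sufficiently high confidence level, the minimax loss is bounded above and below by the population minimax bias at radii enlarged by order $n^{-1/2}$. No smoothness, identification or tail condition is used. Under an interior condition and a Vapnik–Chervonenkis condition on the moment function, the Hellinger criterion converges uniformly, whatever the law of the data. The minimum Hellinger distance estimator, with the fitted law allowed to charge points outside the sample, then satisfies an oracle inequality with leading constant one and a remainder of optimal worst-case order. The interior condition also yields robust confidence sets with standard normal critical values, asymptotically valid at each fixed law and positive radius.

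*Keywords:* Hellinger Distance, Minimax Estimation, Oracle Inequality, Robust Inference.

## 1. Introduction

Let $\mathcal M$ denote the probability measures on a Borel set $\mathcal X\subseteq\mathbb R^d$, and let $g:\mathcal X\times\Theta\to\mathbb R^m$ be a known function, measurable in $x$. An ideal law $P_0$ and a parameter value $\theta_0$ are linked by

$$\int g(x,\theta_0)\,dP_0\in\mathcal K, \tag{1.1}$$

where $\mathcal K$ is a convex cone containing the origin. The choice $\mathcal K=\{0\}$ gives moment equalities. Other cones add inequalities, such as a bound on a variance. The set $\Theta$ is arbitrary. The data are $n$ independent draws from a perturbed law $Q$, which lies within Hellinger distance $\delta$ of $P_0$.

There are two sources of error. Even if $Q$ were known, the perturbation would force a worst-case loss $M(\delta)$, the minimax bias. In addition, $Q$ must be learned from the sample. The question of this paper is how much the second source adds to the first.

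Kitamura, Otsu, and Evdokimov (2013, henceforth KOE), building on Beran (1977), study this question for smooth, strongly identified models with $\delta=r/\sqrt n$ and $n\to\infty$. They obtain the bounds $4r^2B^*$ for scaled squared bias and $(1+4r^2)B^*$ for scaled mean squared error, where $B^*$ is the efficiency bound. They recommend the minimum Hellinger distance estimator (MHDE), and leave robust inference for future work. Their analysis of the MHDE uses trimming or a moment condition on the perturbed law. It also rests on a first-order expansion that other efficient estimators share, so it does not isolate what is special about the Hellinger criterion.

Later work on local misspecification, including Armstrong and Kolesár (2021), Bonhomme and Weidner (2022) and Andrews, Li, and Shang (2026), likewise uses Gaussian limits. At a fixed distance from the model, Broniatowski and Keziou (2012) and Christensen and Connault (2023) give asymptotic theory under integrability conditions. Schennach (2007) and Antoine and Dovonon (2021) show that empirical likelihood and the usual implementation of the MHDE can lose their root-$n$ rate there.

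Our main result is that, in every model of the form (1.1) and at every radius $\delta\ge0$,

$$M\Big(\delta+\frac{c_1}{\sqrt n}\Big)\ \le\ \text{minimax loss with } n \text{ observations}\ \le\ M\Big(\delta+\frac{c_2}{\sqrt n}\Big). \tag{1.2}$$

The loss has compact convex sublevel sets and is to be guaranteed with a prescribed high probability. The constants are explicit, and depend only on that probability, on $m$, and on the dimension of the target. Thus sampling error costs the same as an increase of order $n^{-1/2}$ in the Hellinger radius. An estimator computed from the Hellinger criterion attains the upper bound.

Results of the form (1.2) go back to Donoho and Liu (1991), who showed that a Hellinger modulus governs the estimation of linear functionals over convex classes. See also Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Juditsky and Nemirovski (2020) allow finite unions of convex sets, at a cost that grows with the number of sets. Van Parys and Zwart (2026) find exact error exponents for location in symmetric moment classes. Model (1.1) is an arbitrary union of convex sets, and its parameter is in general a nonlinear, possibly set-valued, function of the law.

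Three further results concern the Hellinger criterion itself.

- Under two conditions on the known function $g$ (Assumption 3.1), the criterion converges uniformly in $\theta$ at a rate that does not depend on $Q$. The MHDE then comes as close to $Q$ as the best parameter value, up to a remainder of optimal worst-case order. The leading constant is one, whereas the Hellinger oracle inequalities of Baraud, Birgé, and Sart (2017) for density models have larger constants.
- Under the first of these conditions, a transformation of the criterion is asymptotically normal with variance at most one at any parameter value at positive distance from $Q$. This gives robust confidence sets with no variance to estimate.
- The divergences behind empirical likelihood, exponential tilting and continuous updating admit no such oracle inequality. Among smooth divergences, only the Hellinger distance has a pivotal limit on finite sample spaces under misspecification.

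The first two results rest on one fact, Lemma 2.1(ii): the optimal dual variable of the Hellinger problem has a bounded second moment, whatever $g$ and $Q$ are.

## 2. Preliminaries

Let $P_n$ be the empirical measure, and let

$$\mathcal P_\theta=\Big\{P\in\mathcal M:\int|g(x,\theta)|\,dP<\infty,\ \int g(x,\theta)\,dP\in\mathcal K\Big\},\qquad \mathcal P=\bigcup_{\theta\in\Theta}\mathcal P_\theta .$$

Parameter values with empty $\mathcal P_\theta$ are discarded. An estimator is any function of the sample. The probability that a statement fails is understood as outer probability, so no measurability in $\theta$ is required.

**Definition 2.1.** *The Hellinger distance $H$ and the Hellinger angle $A$ are given by*

$$H^2(P,Q)=\int\big(dP^{1/2}-dQ^{1/2}\big)^2,\qquad A(P,Q)=2\arcsin\{H(P,Q)/2\}.$$

*Distances to sets are infima. The identified set at $Q$ with radius $\delta$ is*

$$\Theta(Q,\delta)=\{\theta\in\Theta:H(Q,\mathcal P_\theta)\le\delta\}.$$

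The angle is the great circle distance between root densities, and $\cos A=1-H^2/2$. An MHDE is any $\hat\theta$ such that

$$H(P_n,\mathcal P_{\hat\theta})\le H(P_n,\mathcal P)+n^{-1/2}. \tag{2.1}$$

If $Q$ has no atoms, then $H(P_n,Q)=\sqrt2$ for all $n$. The triangle inequality therefore says nothing about the criterion in (2.1), and we turn to its dual.

Let $\mathcal K^\circ=\{\gamma:\gamma'z\le0\text{ for all }z\in\mathcal K\}$. Let $\mathcal F_\theta$ consist of the pairs $(c,\gamma)\in\mathbb R\times\mathcal K^\circ$ for which $f=c+\gamma'g(\cdot,\theta)$ is nonnegative on $\mathcal X$. We write $f$ for both the pair and the function, and set

$$J_Q(f)=2-c-\int\frac{dQ}{f}.$$

We say that the *interior condition* holds at $\theta$ if

$$0\in\operatorname{int}\{\operatorname{conv}g(\mathcal X,\theta)-\mathcal K\}. \tag{2.2}$$

It holds, for instance, if $g(x,\theta)$ has a nonsingular variance under some member of $\mathcal P_\theta$.

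**Lemma 2.1.** *Suppose that (2.2) holds at $\theta$, and let $Q\in\mathcal M$.*

**(i):** $H^2(Q,\mathcal P_\theta)=\max_{f\in\mathcal F_\theta}J_Q(f)$.

**(ii):** *Every maximizer $f^*$ satisfies* $\int(1-1/f^*)^2dQ\le H^2(Q,\mathcal P_\theta)$.

**(iii):** *If $0<h\le H(Q,\mathcal P_\theta)$ and $0<\eta<1$, there is $f\in\mathcal F_\theta$ with*

$$f\ge\eta,\qquad J_Q(f)=(1-\eta)h^2,\qquad \int(1-1/f)^2dQ\le h^2 .$$

**Remark 2.1.** Part (i) is convex duality of the kind studied by Borwein and Lewis (1993). Optimizing the scale of $f$ gives

$$\cos^2A(P_n,\mathcal P_\theta)=\min\Big\{\frac1n\sum_{i=1}^n\frac1{1+\gamma'g(x_i,\theta)}:\ \gamma\in\mathcal K^\circ,\ 1+\gamma'g(\cdot,\theta)\ge0\text{ on }\mathcal X\Big\}.$$

This is KOE's criterion with one difference: nonnegativity is imposed on all of $\mathcal X$. The usual implementation imposes it only at the observations, which restricts the fitted law to the sample. The two criteria agree whenever the usual multiplier satisfies the stronger constraint.

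The difference matters for robustness. With $g=x-\theta$ the usual implementation returns the sample mean, which one outlier can carry away. A Hellinger ball of radius $r/\sqrt n$ can produce such an outlier with probability bounded away from zero. All results below concern (2.1).

**Remark 2.2.** If $\operatorname{conv}g(\mathcal X,\theta)=\mathbb R^m$ for all $\theta$, then only $\gamma=0$ is feasible and $\Theta(Q,0)=\Theta$ for every $Q$. This is the phenomenon of Bahadur and Savage (1956). Our theorems remain true, and say that no estimator has an informative guarantee. An informative model must then include a tail restriction among its moments, as in Section 4. That restriction concerns $P_0$ only. The law $Q$ need not have any moments.

## 3. Robust Estimation Theory

Let $\mathcal G=\{c+\gamma'g(\cdot,\theta):c\in\mathbb R,\gamma\in\mathbb R^m,\theta\in\Theta\}$, and let $\kappa\le\infty$ be the dimension of its linear span. The following assumption is not needed for (1.2).

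**Assumption 3.1.**

**(i):** *The interior condition (2.2) holds at every $\theta\in\Theta$.*

**(ii):** *$\mathcal G$ is pointwise measurable, and its subgraphs have Vapnik–Chervonenkis (VC) dimension at most $V$, where $m\le V\le n$.*

Pointwise measurability means that every member is a pointwise limit of a sequence from a fixed countable subclass. Neither condition involves the law of the data. If $\kappa<\infty$, one may take $V=\max(m,\kappa)$. If $g$ is a polynomial of bounded degree in $\theta\in\mathbb R^p$, one may take $V=O(m+p)$ (Anthony and Bartlett (1999), Chapter 8).

Fix an error probability $\beta\in(0,1)$, and define

$$\varepsilon_n=\sqrt{\frac{4m+7+2\log(1/\beta)}{n}},\qquad \rho_n(\delta)=\sqrt{\frac{V\log\min\{en/V,\ \kappa(e+\sqrt n\,\delta)\}+\log(1/\beta)}{n}} .$$

Throughout, $C$ denotes a universal constant. The first theorem compares the sample criterion with its population counterpart.

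**Theorem 3.1.** *Let the data be iid from any $Q\in\mathcal M$. Each of the following statements holds with probability at least $1-\beta$.*

**(i):** *For any given $\theta$, with no condition on $g$,*
$$H(P_n,\mathcal P_\theta)\le H(Q,\mathcal P_\theta)+\varepsilon_n .$$

**(ii):** *Under Assumption 3.1,*
$$\sup_{\theta\in\Theta}\big|H(P_n,\mathcal P_\theta)-H(Q,\mathcal P_\theta)\big|\le C\sqrt{\frac{V\log(en/V)+\log(1/\beta)}n}.$$

**(iii):** *Under Assumption 3.1, for any given $\delta\ge0$,*
$$\Theta(P_n,\delta+\varepsilon_n)\subseteq\Theta\big(Q,\delta+C\rho_n(\delta)\big).$$

**Remark 3.1.** By (i), $\Theta(P_n,\delta+\varepsilon_n)$ is a confidence set of level $1-\beta$ over the whole Hellinger neighborhood. This is true at every sample size and under any degree of identification. Every confidence set with this property must contain each point of $\Theta(Q,\delta)$ with probability at least $1-\beta$. Part (iii) shows that ours contains little else. If $\kappa<\infty$ and $\delta=r/\sqrt n$, then $\rho_n(\delta)=O(n^{-1/2})$, with no logarithm of $n$.

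We now consider the estimation of a $k$-dimensional target.

**Assumption 3.2.** *The loss $\ell:\Theta\times\mathbb R^k\to[0,\infty)$ is such that $\{y:\ell(\theta,y)\le t\}$ is compact and convex for all $\theta$ and $t$.*

The leading example is $\ell(\theta,y)=\|y-\tau(\theta)\|$, for any norm and any map $\tau:\Theta\to\mathbb R^k$.

**Definition 3.1.** *The minimax bias at $Q$, and the minimax bias, are*

$$M(Q,\delta)=\inf_{y}\sup_{\theta\in\Theta(Q,\delta)}\ell(\theta,y),\qquad M(\delta)=\sup_{Q\in\mathcal M}M(Q,\delta),$$

*with $\sup\emptyset=0$. The minimax loss $R_n(\delta,\beta)$ is the infimum of the $t\ge0$ for which some estimator $S$ satisfies*

$$Q^{\otimes n}\{\ell(\theta,S)>t\}\le\beta\quad\text{whenever } H(Q,\mathcal P_\theta)\le\delta .$$

Let $S^*$ be a center of the confidence set in Remark 3.1:

$$S^*\in\arg\min_y\ \sup_{\theta\in\Theta(P_n,\delta+\varepsilon_n)}\ell(\theta,y).$$

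It exists by Assumption 3.2. The next theorem is the main result.

**Theorem 3.2.** *Suppose that Assumption 3.2 holds, and let $\delta\ge0$.*

**(i):** *Suppose that $u=\log\{1/((k+1)^2\beta)\}$ lies in $(0,n]$, and put $s_n=\frac16\sqrt{u/((k+1)n)}$. For every estimator $S$, every $Q\in\mathcal M$ and every $0\le t<M(Q,\delta+s_n)$, there are $\theta$ and $Q'$ such that*

$$H(Q',\mathcal P_\theta)\le\delta,\qquad H(Q',Q)\le2s_n,\qquad Q'^{\otimes n}\{\ell(\theta,S)>t\}>\beta .$$

**(ii):** *If $H(Q,\mathcal P_{\theta_0})\le\delta$, then with $Q^{\otimes n}$-probability at least $1-\beta$,*
$$\ell(\theta_0,S^*)\le M(\delta+\varepsilon_n).$$
*If Assumption 3.1 also holds, then with probability at least $1-2\beta$,*
$$\ell(\theta_0,S^*)\le M\big(Q,\delta+C\rho_n(\delta)\big).$$

*In particular, for $\beta$ as in (i) and with no condition on $g$ or $\Theta$,*

$$M(\delta+s_n)\le R_n(\delta,\beta)\le M(\delta+\varepsilon_n). \tag{3.1}$$

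**Remark 3.2.** For fixed $m$ and $k$ and small $\beta$, both shifts in (3.1) have order $\sqrt{\log(1/\beta)/n}$. At any fixed radius where $M$ is right continuous, $R_n(\delta,\beta)\to M(\delta)$ and $S^*$ is asymptotically minimax with the exact constant. At $\delta=0$, the theorem extends the Donoho–Liu principle to all models (1.1). At $\delta=r/\sqrt n$ it determines the risk only up to the constants in the shifts, so it does not replace KOE's exact constant for regular models.

Part (i) and the second bound in (ii) are local. They remain informative when $M(\delta)=\infty$, for example because the model contains laws under which identification fails. The idea of centering a divergence-based region appears in the large deviation analyses of Kitamura and Otsu (2005) and Chan, Van Parys, and Bennouna (2024).

**Remark 3.3.** The upper shift must depend on $m$. On $m$ points, with $m$ even, let the model consist of the uniform law and the uniform laws on subsets of size $m/2$. Let the target indicate which case holds. Then $M(\delta)=0$ for $\delta<0.38$. Yet if the subset is drawn at random, a sample without ties has the same conditional law in both cases, and ties are rare when $n^2$ is much smaller than $m$.

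The estimator $S^*$ depends on $\delta$, $\beta$ and the loss. The MHDE depends on none of them. The next theorem shows that it is optimal in terms of excess distance.

**Theorem 3.3.**

**(i):** *For all integers $13\le V\le n$, there is a model with $m=1$ satisfying Assumption 3.1 in which every estimator $\tilde\theta$ obeys*

$$\sup_{Q\in\mathcal M}Q^{\otimes n}\Big\{H(Q,\mathcal P_{\tilde\theta})\ge H(Q,\mathcal P)+\frac1C\sqrt{\frac{V\log(en/V)}n}\Big\}\ge\frac25 .$$

**(ii):** *In every model satisfying Assumption 3.1, and for every $Q\in\mathcal M$, the MHDE satisfies*

$$H(Q,\mathcal P_{\hat\theta})\le H(Q,\mathcal P)+C\rho_n\big(H(Q,\mathcal P)\big)$$

*with probability at least $1-2\beta$.*

**Remark 3.4.** Take $\ell(\theta,y)=\|y-\tau(\theta)\|$, and suppose $H(Q,\mathcal P_{\theta_0})\le\delta$. Part (ii) places $\hat\theta$ and $\theta_0$ in the same identified set. Hence, with probability at least $1-2\beta$,

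$$\|\tau(\hat\theta)-\tau(\theta_0)\|\le2M\big(Q,\delta+C\rho_n(\delta)\big).$$

Without Assumption 3.1, Theorem 3.1(i) gives the bound $2M(\delta+\varepsilon_n+n^{-1/2})$ in the same way. One estimator thus serves every radius, confidence level and target, at the price of a factor two. This is a finite sample form of the automatic robustness that Donoho and Liu (1988) established for population functionals.

In large samples the margin $\varepsilon_n$ can be replaced by a normal quantile.

**Theorem 3.4.** *Suppose that (2.2) holds at $\theta$, and let the data be iid from a fixed $Q\in\mathcal M$.*

**(i):** *If $A=A(Q,\mathcal P_\theta)>0$ and $f^*$ is a maximizer in Lemma 2.1, then*

$$2\sqrt n\,\{A(P_n,\mathcal P_\theta)-A\}\xrightarrow{d}N(0,\omega^2),\qquad \omega^2=\frac{\int (f^*)^{-2}dQ-\cos^2A}{\sin^2A}\le1 .$$

*If the distance from $Q$ to $\mathcal P_\theta$ is attained by some $P\ll Q$, then $\omega^2=1$.*

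**(ii):** *Let $0<\delta\le\sqrt2$ and $\beta<1/2$, and let $z_{1-\beta}$ be the standard normal quantile. If $H(Q,\mathcal P_\theta)\le\delta$, then*

$$\liminf_{n\to\infty}Q^{\otimes n}\Big\{A(P_n,\mathcal P_\theta)\le2\arcsin\frac\delta2+\frac{z_{1-\beta}}{2\sqrt n}\Big\}\ge1-\beta .$$

**Remark 3.5.** Collecting the $\theta$ that satisfy the inequality in (ii) gives a robust confidence set. Its critical value does not depend on $g$, $m$ or $Q$, and no moment of $g$ under $Q$ is assumed. Unlike the guarantee in Remark 3.1, this one is pointwise in $Q$.

The last theorem explains why these results use the Hellinger distance. As in KOE, let

$$I_\alpha(P,Q)=\frac{1-\int dP^\alpha dQ^{1-\alpha}}{\alpha(1-\alpha)},$$

with the Kullback–Leibler divergences at $\alpha=0,1$. Empirical likelihood, the MHDE, exponential tilting and continuous updating correspond to $\alpha=0,\frac12,1,2$.

**Theorem 3.5.**

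**(i):** *Let $\alpha\notin(0,\frac12]$ and $n\ge2$. There is a model with three sample points, two parameter values and one restriction, satisfying (2.2), in which every estimator obeys*

$$\sup_QQ^{\otimes n}\big\{I_\alpha(\mathcal P_{\tilde\theta},Q)^{1/2}\ge I_\alpha(\mathcal P,Q)^{1/2}+b_n\big\}\ge\frac18 .$$

*The supremum is over $Q$ with $I_\alpha(\mathcal P,Q)<\infty$. Here $b_n=1$ if $\alpha\notin(0,1)$, and $b_n=c_\alpha n^{\alpha-1}$ with $c_\alpha>0$ if $\frac12<\alpha<1$.*

**(ii):** *Let $D_\phi(P,Q)=\int\phi(dP/dQ)\,dQ$, where $\phi\in C^2(0,\infty)$, $\phi''>0$ and $\phi(1)=\phi'(1)=0$. Suppose that, for strictly positive $P$ and $Q$ on three points, the asymptotic variance of $\sqrt nD_\phi(P,P_n)$ under $Q$ is a function of $D_\phi(P,Q)$ alone. Then $D_\phi$ is a multiple of $H^2$.*

**Remark 3.6.** By (i), $\alpha=\frac12$ is the largest index for which an analogue of Theorem 3.3(ii) is possible. Duchi and Namkoong (2021) find a related threshold in distributionally robust optimization. Part (i) does not exclude $0<\alpha<\frac12$. However, a single law on three points is a model with $m=2$, so by (ii) those divergences lack the pivotal property in Theorem 3.4.

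## 4. Examples

**An exact bias function.** Let $x\in\mathbb R^d$ and $\theta=(b,\sigma)\in\mathbb R^p\times(0,\infty)$, with

$$E[x-Gb]=0,\qquad E[(x-Gb)(x-Gb)']\preceq\sigma^2\Omega .$$

The matrices $G$ and $\Omega$ are known, $G$ has full column rank, and $\Omega$ is positive definite. For a given $\lambda\ne0$, take $\ell(\theta,y)=|y-\lambda'b|/\sigma$. Put $\Sigma=G'\Omega^{-1}G$, $B^*=\lambda'\Sigma^{-1}\lambda$ and $a=2\arcsin(\delta/2)$. For $a<\pi/4$,

$$M(\delta)=\sqrt{B^*}\,\tan 2a . \tag{4.1}$$

To see this, let a variable $w$ have means $\mu_1,\mu_2$ and standard deviations $s_1,s_2$ under two laws whose root densities $\zeta_1,\zeta_2$ form an angle $A<\pi/2$. Since $(w-\mu_j)\zeta_j$ is orthogonal to $\zeta_j$,

$$(\mu_2-\mu_1)\cos A=\langle(w-\mu_1)\zeta_1,\zeta_2\rangle-\langle\zeta_1,(w-\mu_2)\zeta_2\rangle\le(s_1+s_2)\sin A .$$

This inequality is known; see Nishiyama (2020). Apply it to $w=\lambda'\Sigma^{-1}G'\Omega^{-1}x$, which has mean $\lambda'b$ and variance at most $\sigma^2B^*$. It shows that the intervals $[\lambda'b\pm\sigma\sqrt{B^*}\tan2a]$, $\theta\in\Theta(Q,\delta)$, intersect pairwise. They therefore have a common point, which proves one inequality in (4.1).

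For the other, let $Q$ be uniform on the two points $\pm G\Sigma^{-1}\lambda/\sqrt{B^*}$. The two laws with weights $(1\pm\sin2a)/2$ on these points are at angle $a$ from $Q$. They belong to the model, with $\lambda'b=\pm\sqrt{B^*}\sin2a$ and $\sigma=\cos2a$.

Since $nM(r/\sqrt n)^2\to4r^2B^*$, KOE's bias bound is the leading term of (4.1). Theorem 3.2 turns (4.1) into finite sample bounds, and the upper one is attained without knowledge of $\sigma$. For an unperturbed scalar mean, Lee and Valiant (2022) obtain a sharper constant.

**Linear instrumental variables.** Let $x=(y,w,z)$ range over a Euclidean space, with

$$E[z(y-w'\theta)]=0,\qquad E[|z|^2(y-w'\theta)^2]\le\sigma^2$$

for a known $\sigma>0$. Here $\kappa<\infty$, and Assumption 3.1 holds with $V=O(\dim z+\dim w)$ once $n\ge V$. Suppose that $\nu^2=E_{P_0}[|z|^2|w|^2]<\infty$, and let $\pi_0$ be the smallest singular value of $\Pi=E_{P_0}[zw']$, with $\dim z\ge\dim w$.

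If $H(Q,P_0)\le\delta$, Theorem 3.3(ii) gives $H(P_0,\mathcal P_{\hat\theta})\le h:=2\delta+C\rho_n(\delta)$ with probability at least $1-2\beta$. On that event the Cauchy–Schwarz inequality gives $|\Pi(\hat\theta-\theta_0)|\le h(2\sigma+\nu|\hat\theta-\theta_0|)$. Hence

$$|\hat\theta-\theta_0|\le\frac{2\sigma h}{\pi_0-\nu h}\qquad\text{if }\pi_0>\nu h .$$

This bound uses only second moments of the products under $P_0$, and it holds over the full Hellinger ball.

## 5. Conclusion

In every model with finitely many moment restrictions, and for the losses in Assumption 3.2, an iid sample is worth as much as knowledge of the sampling law with the Hellinger radius enlarged by order $n^{-1/2}$. Under interior and VC conditions on the moment function, the MHDE adapts to the radius and to the law of the data. The same criterion delivers robust confidence sets.

We have not determined the best constants in (3.1) or their exact dependence on $m$. Nor have we treated dependent data or the computational cost of minimizing over $\theta$.

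# APPENDIX

## A.1 Proofs of Main Results

**Notation.** We write $Qf=\int f\,dQ$ and $f_\lambda=1+\lambda(f-1)$. For $0<\eta\le\frac12$ and $\sigma>0$, define

$$\xi_f=\eta-\frac{\eta}{\max(f,\eta)},\qquad \Xi(\eta,\sigma)=\{\xi_f:f\in\mathcal G,\ Q\xi_f^2<\sigma^2\}.$$

Then $|\xi_f|\le1$. If $f\in\mathcal F_\theta$ and $f\ge\eta$, then $\xi_f=\eta(1-1/f)$ and

$$J_{P_n}(f)-J_Q(f)=\eta^{-1}(P_n-Q)\xi_f . \tag{A.1}$$

### A.1.1. Proof of Lemma 2.1

*Proof of (i).* Let $P\in\mathcal P_\theta$ and $f\in\mathcal F_\theta$. Then $Pf\le c$ and $2\sqrt{dP\,dQ}\le f\,dP+dQ/f$. Integration gives $H^2(P,Q)\ge J_Q(f)$.

For the converse, define

$$v(b_0,b)=\sup\Big\{2\int\sqrt{d\mu\,dQ}:\ \mu(\mathcal X)=b_0,\ \int g\,d\mu\in b+\mathcal K\Big\},$$

where $\mu$ ranges over finite measures that integrate $g=g(\cdot,\theta)$. The function $v$ is concave, and takes values in $[0,2\sqrt{b_0}]$ on its domain. By (2.2), $(1,0)$ is interior to that domain, so $v$ has a supergradient $(c,\gamma)$ there. Put $f=c+\gamma'g$ and $v_0=v(1,0)=2-H^2(Q,\mathcal P_\theta)$. For all such $\mu$ and all $z\in\mathcal K$,

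$$2\int\sqrt{d\mu\,dQ}\le v_0-c+\int f\,d\mu-\gamma'z .$$

Scaling $z$ shows that $\gamma\in\mathcal K^\circ$. Taking $\mu$ to be a large point mass shows that $f\ge0$.

Now take $z=0$ and $d\mu=w^2dQ$, where $w=\min(1/f,j)\,\mathbb I\{|g|\le j\}$. Since $fw\le1$, we obtain $Qw\le Q(2w-fw^2)\le v_0-c$. Letting $j\to\infty$ gives $Q(1/f)\le v_0-c$, that is, $J_Q(f)\ge H^2(Q,\mathcal P_\theta)$.

*Proof of (ii) and (iii).* Put $\psi(\lambda)=J_Q(f^*_\lambda)$ for $\lambda\in[0,1]$. This function is concave, vanishes at $0$, and is maximal at $1$. It is therefore nondecreasing, and $\psi(\lambda)\ge\lambda H^2(Q,\mathcal P_\theta)$. It is continuous on $[0,1)$ by bounded convergence.

On compact subsets of $(0,1)$, the derivative of $1/f^*_\lambda$ in $\lambda$ is bounded uniformly in $x$. Differentiating under the integral gives

$$Q(1-1/f^*_\lambda)^2=\psi(\lambda)-\lambda\psi'(\lambda)\le\psi(\lambda).$$

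Fatou's lemma as $\lambda\uparrow1$ yields (ii). For (iii), choose $\lambda\in(0,1-\eta]$ with $\psi(\lambda)=(1-\eta)h^2$, and take $f=f^*_\lambda$. ∎

### A.1.2. Proof of Theorem 3.1

*Proof of (i).* Fix $P\in\mathcal P_\theta$, with Lebesgue decomposition $dP=v^2dQ+dP_s$ and $v\ge0$. The vector $Z=(v,v^2,v^2g')'$ has $m+2$ components and is $Q$-integrable. Let $\mathcal N=\{Q'\in\mathcal M:Q'Z=QZ\}$.

For $Q'\in\mathcal N$, the measure $dP'=v^2dQ'+dP_s$ has the same mass and the same moments of $g$ as $P$. Hence $P'\in\mathcal P_\theta$. Moreover,

$$\int\sqrt{dP'dQ'}\ge Q'v=Qv=\int\sqrt{dP\,dQ}.$$

Thus $H(Q',\mathcal P_\theta)\le H(Q,P)$ for all $Q'\in\mathcal N$, and so

$$H(P_n,\mathcal P_\theta)\le H(Q,P)+H(P_n,\mathcal N).$$

By Lemma A.1, with probability at least $1-\beta$,

$$nH^2(P_n,\mathcal N)\le5(m+2)\log2+2\log(1/\beta)<n\varepsilon_n^2 .$$

The last inequality is strict, so the claim follows by choosing $H(Q,P)$ close enough to $H(Q,\mathcal P_\theta)$.

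*Proof of (ii).* Put $\rho^2=\{V\log(en/V)+\log(1/\beta)\}/n$ and $\sigma=B\rho$, where the constant $B\ge2$ is chosen below. Consider the grid of values $h\in\{2\rho,3\rho,\dots\}$ with $h\le\sqrt2$, and for each put $\eta=\rho/h$. The grid has at most $\sqrt{2n/V}$ points.

Apply both parts of Lemma A.2 at each grid point, with $t=\log(3\sqrt{n/V}/\beta)$. Since $1/\sigma\le\sqrt{n/V}$, the quantity $r$ in that lemma satisfies $r^2\le3\rho^2$. Hence, with probability at least $1-\beta$, at all grid points,

$$\sup_{\xi\in\Xi(\eta,\sigma)}\max\{|(P_n-Q)\xi|,\ |(P_n-Q)\xi^2|\}\le C_1B\rho^2, \tag{A.2}$$

where $C_1$ is universal and does not depend on $B$. Choose $B$ so that $B^2>C_2:=1+C_1B$. We argue on the event (A.2).

Suppose that $H(Q,\mathcal P_\theta)\ge h$ for a grid point $h$. Take $f$ from Lemma 2.1(iii). Then $Q\xi_f^2\le\eta^2h^2=\rho^2$, so $\xi_f\in\Xi(\eta,\sigma)$. By (A.1) and (A.2),

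$$H^2(P_n,\mathcal P_\theta)\ge J_{P_n}(f)\ge(1-\eta)h^2-C_1B\rho^2/\eta=h^2-C_2h\rho . \tag{A.3}$$

Therefore $H(P_n,\mathcal P_\theta)\ge h-C_2\rho$.

Suppose next that $H(P_n,\mathcal P_\theta)\ge h$. Take $f$ from Lemma 2.1(iii) applied to $P_n$, so that $P_n\xi_f^2\le\rho^2$. We claim that $Q\xi_f^2<\sigma^2$. The map $\lambda\mapsto Q\xi_{f_\lambda}^2$ is continuous on $[0,1]$ and vanishes at $0$. If the claim failed, some $\lambda$ would satisfy $C_2\rho^2<Q\xi_{f_\lambda}^2<\sigma^2$. But $|\xi_{f_\lambda}|\le|\xi_f|$, so (A.2) would give $Q\xi_{f_\lambda}^2\le\rho^2+C_1B\rho^2=C_2\rho^2$, a contradiction.

Thus $\xi_f\in\Xi(\eta,\sigma)$. Repeating (A.3) with $P_n$ and $Q$ interchanged gives $H(Q,\mathcal P_\theta)\ge h-C_2\rho$.

For each $\theta$, apply the relevant bound at the largest grid point not exceeding the larger of the two distances. If there is no such point, both distances are below $2\rho$. This proves (ii).

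*Proof of (iii).* Write $\rho=\rho_n(\delta)$. Since $m\le V$, we have $\varepsilon_n\le4\rho$. If the minimum in the definition of $\rho$ is $en/V$, the claim follows from (ii).

Otherwise put $h=\delta+B\rho$, $\eta=\rho/h$ and $\sigma=2\rho$, with a new constant $B\ge2$. As $\rho\ge n^{-1/2}$, we have $4\kappa/\eta\le4B\kappa(e+\sqrt n\delta)$. Lemma A.2(i), with $t=\log(1/\beta)$, gives

$$\sup_{\xi\in\Xi(\eta,\sigma)}|(P_n-Q)\xi|\le3C_0(1+\log4B)\rho^2$$

with probability at least $1-\beta$. As in (A.3), every $\theta$ with $H(Q,\mathcal P_\theta)\ge h$ then satisfies

$$H(P_n,\mathcal P_\theta)\ge\delta+\{B-1-3C_0(1+\log4B)\}\rho .$$

For a large universal $B$, the right side exceeds $\delta+\varepsilon_n$. ∎

### A.1.3. Proof of Theorem 3.2

*Proof of (i).* The compact convex sets $\{y:\ell(\theta,y)\le t\}$, $\theta\in\Theta(Q,\delta+s_n)$, have empty intersection. By Helly's theorem, so do the sets of some $\theta_1,\dots,\theta_{k+1}$, with repetition allowed. Choose $P_j\in\mathcal P_{\theta_j}$ with $H(Q,P_j)\le\delta+1.01s_n$.

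If $H(Q,P_j)\le\delta$, let $Q_j=Q$. Otherwise let $Q_j$ be the law at distance $\delta$ from $P_j$ on the great circle arc joining the root densities of $P_j$ and $Q$. The angle is at least $H$, and is a $\sqrt2$-Lipschitz function of $H$. In both cases, therefore,

$$H(Q_j,\mathcal P_{\theta_j})\le\delta,\qquad H^2(Q_j,Q)\le h^2:=2.05s_n^2 .$$

Let $q,q_j$ be densities, and let $D=\{q>0,\ q_j\ge q/4\text{ for all }j\}$. Where $q_j<q/4$, we have $q\le4(\sqrt q-\sqrt{q_j})^2$. Hence

$$Q(D^c)\le4(k+1)h^2\le0.23\,u/n,\qquad Q(D)^{2n}\ge e^{-0.56u}.$$

On $D$,

$$\frac{q^2}{q_j}=2q-q_j+\frac{(q-q_j)^2}{q_j}\le2q-q_j+9(\sqrt q-\sqrt{q_j})^2 .$$

Also $Q_j(D^c)\le2Q(D^c)+2h^2$. It follows that

$$\int_Dq^2/q_j\le1+11h^2\le e^{0.32u/n}.$$

The events $E_j=\{\ell(\theta_j,S)>t\}$ cover $\mathcal X^n$. If necessary, replace each by a measurable cover under $Q_j^{\otimes n}$. For some $j$ we have $Q^{\otimes n}(E_j\cap D^n)\ge Q(D)^n/(k+1)$. By the Cauchy–Schwarz inequality,

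$$Q_j^{\otimes n}(E_j)\ge\frac{Q^{\otimes n}(E_j\cap D^n)^2}{(\int_Dq^2/q_j)^n}\ge\frac{e^{-0.88u}}{(k+1)^2}>\beta .$$

Take $\theta=\theta_j$ and $Q'=Q_j$.

*Proof of (ii).* By Theorem 3.1(i), $\theta_0\in\Theta(P_n,\delta+\varepsilon_n)$ with probability at least $1-\beta$. On that event, since $P_n\in\mathcal M$,

$$\ell(\theta_0,S^*)\le M(P_n,\delta+\varepsilon_n)\le M(\delta+\varepsilon_n).$$

On the event of Theorem 3.1(iii), the middle term is also at most $M(Q,\delta+C\rho_n(\delta))$. Finally, (3.1) follows from (ii) and from (i) after taking the supremum over $Q$. ∎

### A.1.4. Proof of Theorem 3.3

*Proof of (i).* Put $q=\lfloor V/13\rfloor$, $N=\lceil16\sqrt{n/q}\,\rceil$ and $w=(\log N)/(20n)$. Since $n/q\ge13$, we have $q(N+1)w\le1$.

Let $\mathcal X$ consist of the grid $\{1,\dots,q\}\times\{1,\dots,N\}$ and one further point. For $\theta\in\{1,\dots,N\}^q$, let $B_\theta=\{(i,\theta_i):i\le q\}$ and $g(x,\theta)=\mathbb I\{x\in B_\theta\}-\frac12$. Take $\mathcal K=\{0\}$. Condition (2.2) holds.

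A set of $13q$ points shattered by the subgraphs of $\mathcal G$ would have distinct $x$-coordinates. The sets $B_\theta$ pick out at most $(13e)^q$ subsets of these coordinates. For each subset, the two values of $c+\gamma g$ generate at most $(13q+1)^2\le196^q$ patterns. Since $13e\cdot196<2^{13}$, shattering is impossible. Thus Assumption 3.1 holds.

Let $Q_\theta$ put mass $2w$ on each point of $B_\theta$, mass $w$ on each other grid point, and the remainder on the further point. Changing one coordinate of $\theta$ gives Kullback–Leibler divergence $w\log2$. Draw $\theta$ uniformly. By Fano's inequality, applied conditionally on the other coordinates,

$$\Pr\{\tilde\theta_i\ne\theta_i\}\ge1-\frac{nw\log2+\log2}{\log N}\ge0.7 .$$

So with probability at least $2/5$, at least half of the coordinates are wrong. In that case $Q_\theta(B_{\tilde\theta})\le1.5qw$, while $Q_\theta(B_\theta)=2qw\le\frac12$.

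For any $\vartheta$, $H(Q,\mathcal P_\vartheta)$ is the distance between Bernoulli laws with parameters $Q(B_\vartheta)$ and $\frac12$. When $z^2=Q(B_\vartheta)\le\frac12$, it equals $2\sin(\pi/8-\frac12\arcsin z)$, whose derivative in $z$ is below $-0.9$. The excess distance is therefore at least $0.9(\sqrt2-\sqrt{1.5})\sqrt{qw}$. The claim follows from $q\ge V/26$ and $\log N\ge\frac12\log(en/V)$.

*Proof of (ii).* Put $\delta=H(Q,\mathcal P)$, and choose $\theta$ with $H(Q,\mathcal P_\theta)\le\delta+n^{-1/2}$. By (2.1) and Theorem 3.1(i), $\hat\theta\in\Theta(P_n,\delta+2n^{-1/2}+\varepsilon_n)$ with probability at least $1-\beta$. Apply Theorem 3.1(iii) at radius $\delta+2n^{-1/2}$. The claim follows because $n^{-1/2}\le\rho_n(\delta)$ and $\rho_n(\delta+2n^{-1/2})\le2\rho_n(\delta)$. ∎

### A.1.5. Proof of Theorem 3.4

*Proof of (i).* Optimality of $f^*$ under rescaling gives $c^*=Q(1/f^*)=\cos A$. Lemma 2.1(ii) then reads $Q(f^*)^{-2}\le1$, so $\omega^2\le1$. If $P\ll Q$ attains the distance, the first inequality in the proof of Lemma 2.1 is an equality. This forces $dP/dQ=(f^*)^{-2}$, and so $\omega^2=1$.

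We work on $\{f^*>0\}$, which has $Q$-measure one. Let $\hat f$ maximize $J_{P_n}$, and put

$$\bar f=\tfrac12(\hat f+f^*),\qquad\psi=\frac1{f^*}-\frac1{\bar f},\qquad\Delta_1=J_{P_n}(\hat f)-J_{P_n}(f^*),\qquad\Delta_2=J_Q(f^*)-J_Q(\bar f).$$

Both $\Delta_1$ and $\Delta_2$ are nonnegative. Concavity of $J_{P_n}$ gives

$$\tfrac12\Delta_1+\Delta_2\le(P_n-Q)\psi . \tag{A.4}$$

The functions $2/(f+f^*)$, $f\in\mathcal F_\theta$, are monotone transforms of members of a finite dimensional space. They form a pointwise measurable VC-subgraph class with the square integrable envelope $2/f^*$. Such a class is $Q$-Donsker (van der Vaart and Wellner (1996), Theorems 2.5.2 and 2.6.7). Hence (A.4) gives $\Delta_2=O_p(n^{-1/2})$.

Next, $J_Q(f^*)\ge J_Q((f^*+\bar f)/2)$ and $1/\bar f\le2/f^*$ imply

$$\frac{\Delta_2}2\ge Q\Big[\frac1{2f^*}+\frac1{2\bar f}-\frac2{f^*+\bar f}\Big]=Q\Big[\frac{\psi^2}{2(1/f^*+1/\bar f)}\Big]\ge\frac{Q(\psi^2f^*)}6 .$$

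Since $|\psi|\le1/f^*$, for every $j>0$ we have

$$Q\psi^2\le3j\Delta_2+Q\big[(f^*)^{-2}\mathbb I\{f^*<1/j\}\big].$$

Thus $Q\psi^2\to0$ in probability. Asymptotic equicontinuity and (A.4) give $\Delta_1=o_p(n^{-1/2})$. Therefore

$$H^2(P_n,\mathcal P_\theta)-H^2(Q,\mathcal P_\theta)=-(P_n-Q)(1/f^*)+o_p(n^{-1/2}).$$

The central limit theorem and the delta method, applied to $H^2=2-2\cos A$, complete the proof.

*Proof of (ii).* If $H(Q,\mathcal P_\theta)=\delta$, use (i) and $z_{1-\beta}>0$. If $H(Q,\mathcal P_\theta)<\delta$, the probability tends to one by Theorem 3.1(i). ∎

### A.1.6. Proof of Theorem 3.5

*Proof of (i).* Let $\mathcal X=\{0,1,2\}$, $\Theta=\{1,2\}$, $\mathcal K=\{0\}$ and $g(x,\theta)=\mathbb I\{x=\theta\}-\zeta$, with $0<\zeta<1$. Then $I_\alpha(\mathcal P_\theta,Q)=I(Q\{\theta\})$, where $I(w)$ is the divergence $I_\alpha$ between Bernoulli laws with parameters $\zeta$ and $w$.

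For $j=1,2$, let $Q_j$ put mass $1/n$ at $j$ and the rest at $0$. Under either law, all observations are zero with probability $(1-1/n)^n\ge\frac14$. Whenever $I(0)\ne I(1/n)$, the better parameter value differs between $Q_1$ and $Q_2$. So under one of them, the estimator selects the worse value with probability at least $\frac18$. Its excess is then $|I(0)^{1/2}-I(1/n)^{1/2}|$. There are three cases.

- If $\alpha\le0$, then $I(0)\to0$ and $I(1/n)\to\infty$ as $\zeta\downarrow0$. A small $\zeta$ makes the excess at least one.
- If $\alpha\ge1$, take $\zeta=\frac12$. Then $I(0)=\infty$ and $I(1/n)<\infty$.
- If $\frac12<\alpha<1$, take $\zeta=\frac12$. Then $I(0)$ is a finite constant, and for $w=1/n$,
$$I(0)-I(w)=\frac{w^{1-\alpha}+(1-w)^{1-\alpha}-1}{2^\alpha\alpha(1-\alpha)}\ge\frac{(1-2^{-\alpha})\,n^{\alpha-1}}{2^\alpha\alpha(1-\alpha)} .$$
Dividing by $2I(0)^{1/2}$ gives a lower bound for the excess.

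*Proof of (ii).* By the delta method, the asymptotic variance is $\operatorname{Var}_Q\psi(dP/dQ)$, where $\psi(s)=\phi(s)-s\phi'(s)$. Note that $\psi(1)=0$ and $\psi'<0$. Write the variance as $W(D_\phi)$.

Take $0<s_1<1<s_2$, and let $\mu$ be the law on $\{s_1,s_2\}$ with mean one. For $0<\lambda<1$, choose $P$ and $Q$ so that, under $Q$, the ratio $dP/dQ$ is drawn from $\mu$ with probability $\lambda$ and equals one otherwise. Then

$$W(\lambda\,\mu\phi)=\lambda\,\mu\psi^2-\lambda^2(\mu\psi)^2 .$$

Hence $\mu\psi^2/\mu\phi=\lim_{x\downarrow0}W(x)/x$ is a constant $a>0$ that does not depend on $\mu$.

For $\chi=\psi^2-a\phi$, this says that $\chi(s_1)/(s_1-1)=\chi(s_2)/(s_2-1)$. Since $\chi(1)=\chi'(1)=0$, we get $\chi\equiv0$. Substituting $\phi=\psi^2/a$ into the definition of $\psi$ gives $\psi-2s\psi'=a$. With $\psi(1)=0$, the solution is $\psi=a(1-\sqrt s)$. Therefore $\phi=a(1-\sqrt s)^2$. ∎

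## A.2 Auxiliary Lemmas

The first lemma is proved through a likelihood ratio bound. Such bounds are given by R. Agrawal (2020) for finite sample spaces, and by Agrawal, Koolen, and Juneja (2021), with an additional $\log n$, for moment classes. The contraction of the parameter set toward the maximizer follows Blum and Kalai (1999).

**Lemma A.1.** *Let $Z:\mathcal X\to\mathbb R^l$ be $Q$-integrable, and let $\mathcal N=\{Q'\in\mathcal M:Q'Z=QZ\}$. With $Q^{\otimes n}$-probability at least $1-\beta$,*

$$nH^2(P_n,\mathcal N)\le5l\log2+2\log(1/\beta).$$

**Proof.** Let $Y$ collect a maximal set of components of $Z-QZ$ that are linearly independent in $L_1(Q)$. Restrict $\mathcal X$ to the set of full measure on which the other components equal the corresponding linear combinations of $Y$. If $Y$ is empty, then $P_n\in\mathcal N$ and we are done.

Otherwise $0$ is interior to $\operatorname{conv}Y(\mathcal X)$, because $a'Y\ge0$ and $QY=0$ force $a=0$. Consequently

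$$\Gamma=\{\gamma:1+\gamma'Y\ge0\text{ on }\mathcal X\}$$

is compact and convex, and contains $0$. Put $\Lambda(\gamma)=\sum_i\log(1+\gamma'Y(x_i))$, and let $L=\Lambda(\hat\gamma)$ be its maximum over $\Gamma$.

Apply Lemma 2.1(i) to the moment function $Y$. A nonzero dual function has the form $cf$, with $c>0$, $f=1+\gamma'Y$ and $\gamma\in\Gamma$. Since $2-c-1/(cf)\le\log f$, we obtain

$$nH^2(P_n,\mathcal N)\le L .$$

Let $j\le l$ be the dimension of $\Gamma$. If $j=0$, then $L=0$. Otherwise let $d\gamma$ denote Lebesgue measure on the span of $\Gamma$.

For $f=1+\gamma'Y$ we have $Qf=1$. Put $D(\gamma)=nQ(\sqrt f-1)^2=2n(1-Q\sqrt f)$. Hölder's inequality gives $Qf^{4/5}\le(Q\sqrt f)^{2/5}$. Also,

$$Q\frac2{1+f}=1+Q\frac{(f-1)^2}{2(1+f)}\le1+Q(\sqrt f-1)^2 .$$

By independence,

$$Ee^{4\Lambda(\gamma)/5}\le e^{-D(\gamma)/5},\qquad Ee^{-\Lambda(\gamma/2)}\le e^{D(\gamma)} .$$

Let $I=\int_\Gamma e^{-D/5}d\gamma$ and $d\pi=I^{-1}e^{-D/5}d\gamma$. Then the random variables

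$$W=I^{-1}\int_\Gamma e^{4\Lambda(\gamma)/5}d\gamma,\qquad U=\int_\Gamma e^{-\Lambda(\gamma/2)-D(\gamma)}d\pi$$

have means at most one.

The map $\gamma\mapsto\frac34\hat\gamma+\frac14(\gamma/2)$ sends $\Gamma$ into itself and has Jacobian $8^{-j}$. Concavity of $\Lambda$, followed by Jensen's inequality, gives

$$W\ge8^{-j}e^{3L/5}\int_\Gamma e^{\{\Lambda(\gamma/2)+D(\gamma)\}/5}d\pi\ge8^{-j}e^{3L/5}U^{-1/5}.$$

Thus $e^{L/2}\le2^{5j/2}W^{5/6}U^{1/6}$. Hölder's inequality gives $Ee^{L/2}\le2^{5l/2}$, and Markov's inequality completes the proof. ∎

**Lemma A.2.** *Suppose that Assumption 3.1(ii) holds. Let $0<\eta\le\frac12$, $\sigma>0$ and $t>0$, and write $r^2=(V\log D+t)/n$. There is a universal $C_0$ such that each of the following holds with probability at least $1-e^{-t}$.*

**(i):** $\sup_{\Xi(\eta,\sigma)}|(P_n-Q)\xi|\le C_0(\sigma r+r^2)$, *where* $D=\max\{e,\min(1/\sigma,4\kappa/\eta)\}$.

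**(ii):** $\sup_{\Xi(\eta,\sigma)}|(P_n-Q)\xi^2|\le C_0(\sigma r+r^2)$, *where* $D=\max\{e,1/\sigma\}$.

**Proof.** We use the following published bound. Let a pointwise measurable class have envelope $F\le1$ and $L_2(Q)$-norms at most $\sigma$. Suppose that, for every finitely supported law $R$ and every $0<\epsilon\le1$, its $L_2(R)$-covering number at radius $\epsilon\|F\|_{R,2}$ is at most $(C/\epsilon)^{2V}$. If $D\ge\max\{e,\|F\|_{Q,2}/\sigma\}$, then the supremum of $|P_n-Q|$ over the class is at most $C_0(\sigma r+r^2)$ with probability at least $1-e^{-t}$. This is Corollary 5.1 of Chernozhukov, Chetverikov, and Kato (2014), combined with Talagrand's inequality in the form of Bousquet (2002). The covering condition holds, for any envelope, when the subgraphs have VC dimension at most $V$ (van der Vaart and Wellner (1996), Theorem 2.6.7).

The map $f\mapsto\xi_f$ is a fixed continuous nondecreasing transformation. So the subgraphs of $\Xi(\eta,\sigma)$ have VC dimension at most $V$. The class is pointwise measurable, by bounded convergence and the strict inequality in its definition. Taking $F=1$ proves the bound in (i) with $D=\max\{e,1/\sigma\}$. It also proves (ii), because squaring is 2-Lipschitz on $[-1,1]$ and $\xi^4\le\xi^2$.

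It remains to find a smaller envelope when $\kappa<\infty$. Checking the cases $f\ge\eta$ and $f<\eta$ shows that

$$|\xi_f|\le\min(|f-1|,1)\le2|\xi_f|/\eta . \tag{A.5}$$

The set $\mathcal U=\{f-1:f\in\mathcal G,\ Q\xi_f^2<\sigma^2\}$ lies in a space of dimension $\kappa$. It is an increasing union of bounded subsets, each of which is separable and hence pointwise measurable. By continuity of probability, it suffices to treat one bounded subset.

Choose from this subset a basis $u_1,\dots,u_j$ of its span, $j\le\kappa$, whose absolute determinant is at least half the supremum over all such choices. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, every element of the subset has the form $\sum_ia_iu_i$ with $|a_i|\le2$. By (A.5),

$$F=\min\Big\{1,\ 2\sum_{i=1}^j\min(|u_i|,1)\Big\}$$

is an envelope for the corresponding $\xi_f$, and $\|F\|_{Q,2}\le4\kappa\sigma/\eta$. The published bound now gives (i). ∎
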